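# Dominating Flows for PAC Reinforcement Learning with Feedback Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Side observations can make reinforcement learning (RL) much cheaper when a few state-action pairs reveal samples of all the others. In an unknown environment, however, the agent must first learn to reach these pairs. Dann et al. (2020) modelled this situation by a dominating set of a feedback graph. Their upper and lower bounds on the sample complexity differ in the horizon, in the graph parameter, and by a factor that can equal the number of states. We treat the problem as one of active coverage and solve it through a game. Suppose the graph has independence number $\alpha$ and a dominating set of $\gamma$ pairs with reachability $p_0$. With horizon $H$ and branching factor $\widehat S$, we find an $\varepsilon$-optimal policy in $\widetilde O\big(\gamma H^3/(p_0\varepsilon^2)+\alpha H^2\min\{\widehat S,H\}/p_0\big)$ episodes. We also show that $\Omega\big(\min\{\alpha H^2/\varepsilon^2,\ \gamma H^3/(p_0\varepsilon^2)+\alpha H^2/p_0\}\big)$ episodes are necessary. In the regime where the dominating set is useful, these bounds match up to logarithms whenever $\widehat S$ is bounded or $\varepsilon^2\le\gamma/\alpha$.

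## 1 Introduction

An action often reveals more than its own outcome. A sensor may show what would have happened at nearby locations, and the sales of a well-stocked shop show what would have been sold with less stock. *Feedback graphs* (Mannor and Shamir, 2011) describe such side observations. They are well understood in bandits, where the independence and domination numbers of the graph control the cost of learning (Alon et al., 2015). With adversarial contexts, the size $M$ of the largest induced acyclic subgraph can matter instead (Wen et al., 2024).

Dann et al. (2020) brought feedback graphs to episodic Markov decision processes (MDPs). They pointed out that a small dominating set is harder to exploit there than in a bandit, because the agent does not know how to get to it. Suppose the set has $\gamma$ pairs, each of which can be visited $p_0$ times per episode in expectation. Their algorithm finds an $\varepsilon$-optimal policy after

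$$\widetilde O\left(\frac{\gamma H^3}{p_0\varepsilon^2}+\frac{\gamma\widehat SH^2}{p_0\varepsilon}+\frac{M\widehat SH^2}{p_0}\right)\tag{1}$$

episodes, while their lower bound is

$$\widetilde\Omega\left(\min\left\{\frac{\alpha H^2}{\varepsilon^2},\ \frac{\gamma H^2}{p_0\varepsilon^2}+\frac{\alpha}{p_0}\right\}\right).\tag{2}$$

The leading terms differ by a factor $H$. The cost of finding the dominating set is known only up to a factor $M\widehat SH^2/\alpha$. This factor can be very large: $\widehat S$ can be the number of states, and $M$ can be the number of state-action pairs even when $\alpha=1$. We know of no published improvement of either bound.

We approach this problem through *active coverage*. Al-Marjani, Tirinzoni and Kaufmann (2023) showed that the cost of collecting prescribed numbers of samples in an MDP is a minimum flow. They nearly attain this cost by letting exponential weights set the rewards of an RL algorithm. Because that algorithm has a first-order guarantee, the cost of learning to navigate is additive and almost independent of the number of samples requested. We carry this idea over to side observations.

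**Contributions.** First, we define a *minimum dominating flow*, which lower bounds the cost of collecting samples through a feedback graph. Our algorithm DomGame attains it up to logarithms and an additive learning cost. The main ingredient is a policy player whose error is governed by $\alpha$ on every directed graph, with no polynomial dependence on the number of states.

Second, we use DomGame to improve (1) to

$$\widetilde O\left(\frac{\gamma H^3}{p_0\varepsilon^2}+\frac{\alpha H^2\min\{\widehat S,H\}}{p_0}\right).\tag{3}$$

The algorithm is given neither a dominating set nor $p_0$. Its actual guarantee replaces $\gamma/p_0$ by the flow, which can be $\gamma$ times smaller.

Finally, we raise the last two terms of (2) by factors $H$ and $H^2$. Both terms of (3) are therefore optimal, except possibly for the factor $\min\{\widehat S,H\}$.

## 2 Active Domination and its Complexity

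We consider an MDP with horizon $H$, fixed initial state $s_1$ and a finite set $\mathcal X$ of state-action pairs. Each state has between $1$ and $A$ actions. A pair $x$ has an unknown law $\nu_x$ over rewards in $[0,1]$ and next states. Its mean reward is $r(x)$, and its next-state law $p(x)$ is supported on at most $\widehat S$ states. Stage-dependent dynamics are covered by including the stage in the state.

The feedback graph is a known directed graph on $\mathcal X$ containing all self-loops. When the agent plays $y$, it receives one sample of every $x$ with $y\to x$. The sample of $y$ is the transition that takes place. Given the past, the sample of $x$ has law $\nu_x$. As in Dann et al. (2020), samples received at the same step may be arbitrarily dependent.

The independence number $\alpha$ is the largest size of a set with no edge, in either direction, between distinct members. A set is *dominating* if every pair receives an edge from it. The agent knows $\alpha$ and $\widehat S$; upper bounds can be used in their place. We write

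$$m:=\min\{\widehat S,H\}.$$

**Notation.** For a policy or a mixture of policies $\pi$, let $d^\pi(y)$ be the expected number of visits to $y$ in one episode. Let $\Omega$ be the convex, compact set of these vectors. We define

$$o^\pi(x):=\sum_{y\to x}d^\pi(y),\qquad W(y):=\max_\pi d^\pi(y),$$

the expected number of observations of $x$ and the *reachability* of $y$. The reachability of a set is the least reachability of its members.

For $g:\mathcal X\to[0,1]$, let $V^\pi(g):=\sum_yd^\pi(y)g(y)$ and $V^\star(g):=\max_\pi V^\pi(g)$. We write $pf(x)$ for the mean of $f$ under $p(x)$. The letters $C,C_1,C_2,\dots$ denote universal constants. The notation $\widetilde O$ hides factors polylogarithmic in $|\mathcal X|$, $H$, $1/\varepsilon$, $1/\delta$ and its own argument.

### 2.1 Learning problem

An algorithm is *$(\varepsilon,\delta)$-PAC with sample complexity $T$* if, with probability at least $1-\delta$, it stops within $T$ episodes and returns a policy $\pi$ with $V^\pi(r)\ge V^\star(r)-\varepsilon$.

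We reduce this task to *active domination*. Given a target $c:\mathcal X\to[0,\infty)$ with nonempty support $\mathcal X_c$, the agent must observe each pair $x$ at least $c(x)$ times.

### 2.2 The complexity of active domination

For $q\ge0$, the *minimum dominating flow* through pairs of reachability at least $q$ is

$$\varphi_q(c):=\min_{d\in\Omega}\ \max_{x\in\mathcal X_c}\ \frac{c(x)}{\sum_{y\to x,\ W(y)\ge q}d(y)}\ \in(0,\infty].$$

**Proposition 1.** *If an algorithm meets the target $c$ with probability at least $1-\delta$, its expected number of episodes is at least $(1-\delta)\varphi_0(c)$.*

The threshold $q$ expresses a trade-off. A rarely reachable pair may be very informative, but it is expensive to discover. We have $\varphi_q=\varphi_0$ once $q$ is at most the smallest positive reachability.

### 2.3 Links to existing measures

If the graph has only self-loops, $\varphi_0$ is the stochastic minimum flow of Al-Marjani et al. (2023). In a bandit, $\varphi_0(\mathbf 1)$ is the fractional domination number.

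Let $\mathcal D$ be a dominating set of size $\gamma$ and reachability $p_0$. Mix the policies that attain $W(y)$, for $y\in\mathcal D$, with weights proportional to $1/W(y)$. This gives

$$\varphi_{p_0}(\mathbf 1)\le\sum_{y\in\mathcal D}\frac1{W(y)}\le\frac{\gamma}{p_0}.\tag{4}$$

If a single policy visits every member of $\mathcal D$ at least $p_0$ times in expectation, the flow is at most $1/p_0$.

## 3 Active Domination by Solving Games

For a budget of $N$ episodes, set

$$\iota:=\lceil C_1\log(|\mathcal X|HN/\delta)\rceil,\qquad R:=\lceil H\log(2A)\rceil,\qquad\Lambda:=\alpha mH^2\iota^4,$$

where $C_1$ is large enough. Any larger integer may replace $\iota$. Note that $R\le H\iota$.

In DomGame, an adversary keeps exponential weights on the pairs to be observed. A policy player, described in Section 3.1, is rewarded for the weight that its visits reveal. The reward is clipped, so that an informative but nearly unreachable pair cannot inflate the range of the values.

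> **Algorithm 1: DomGame$(c,\delta)$**
>
> Start with counts $n(x)=0$. At all times, let
> $$w(x):=e^{-n(x)/c(x)}\quad(x\in\mathcal X_c),\qquad \lambda(y):=\sum_{x\in\mathcal X_c:\ y\to x}\frac{w(x)}{c(x)}.$$
> For $N=2,4,8,\dots$, skipping values with $N<\Lambda/H$, run $\lceil\log_2(3|\mathcal X|)\rceil$ stages of the following form.
>
> 1. Record $Z:=\sum_xw(x)$ and start a new policy player with budget $N$.
> 2. For $t=1,\dots,R$:
>    - Get $\pi^t$ from the player.
>    - Play $\pi^t$ for $\lceil N/R\rceil$ *collection episodes* and add their observations to $n$.
>    - Give the player the reward $g^t:=\min\{1,\Lambda\lambda/Z\}$.
> 3. Stop if $n(x)\ge c(x)$ for all $x$.

**Theorem 2 (Sample complexity of DomGame).** *Suppose that $c\ge H$ on $\mathcal X_c$. With probability at least $1-\delta$, DomGame meets the target within*

$$\widetilde O\left(\inf_{q>0}\left\{\varphi_q(c)+\frac{\alpha mH^2}{q}\right\}\right)$$

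*episodes, provided this quantity is finite.*

For large targets this matches Proposition 1 on every instance, up to logarithms. Appendix F shows that an additive term of order $\alpha H^2/q$ cannot be avoided.

### 3.1 The policy player

The player alternates between optimistic evaluation of its current policy and a multiplicative update.

Suppose a batch of episodes contains $n$ samples of $x$. Let $f$ be a $[0,H]$-valued function of a sample, with empirical mean $\widehat\mu$ and empirical variance $\widehat\sigma^2$ (normalised by $n$). For a parameter $\beta$, define

$$\mathrm{rad}:=2\widehat\sigma\sqrt{\beta/n}+3H\beta/n,\qquad \mathrm{UCB}_x[f]:=\widehat\mu+\mathrm{rad},\qquad\mathrm{LCB}_x[f]:=\widehat\mu-\mathrm{rad}.$$

These bounds are $\pm\infty$ when $n=0$.

> **Algorithm 2: Policy player with budget $N\ge\Lambda/H$**
>
> Set $(b,\beta):=(1,\widehat S\iota)$ if $\widehat S\le H$, and $(b,\beta):=(H,\iota)$ otherwise. Set $L:=\lfloor N/(2\iota Rb)\rfloor\ge1$. Let $\pi^1$ be uniform.
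>
> For $t=1,\dots,R$:
>
> 1. Announce $\pi^t$ and receive $g^t:\mathcal X\to[0,1]$. Set $F^t_{H+1}:=0$.
> 2. For $h=H,\dots,1$, draw a fresh batch of $2\iota L$ episodes of $\pi^t$. If $b=1$, draw it only once and use it for every $h$. Compute
> $$F_h^t(x):=\min\{H-h+1,\ g^t(x)+\mathrm{UCB}_x[F^t_{h+1}]\},\qquad F^t_h(s):=\sum_a\pi_h^t(a|s)F_h^t(s,a).$$
> 3. Set $\pi^{t+1}_h(a|s):=\pi^t_h(a|s)\,F^t_h(s,a)/F^t_h(s)$.

In step 2, $F^t_{h+1}$ is evaluated at the sampled next state. The radii are positive, so the division in step 3 is well defined.

**Theorem 3.** *Algorithm 2 uses at most $N$ episodes. Let $\bar g:=(\prod_tg^t)^{1/R}$ be the pointwise geometric mean of the rewards, which may be chosen adaptively. With probability at least $1-\delta/(8|\mathcal X|N)$,*

$$V^\star(\bar g)\le\frac6R\sum_{t=1}^RV^{\pi^t}(g^t)+\frac{C\Lambda}{N}.$$

The proof rests on two facts. Geometric means preserve Bellman inequalities, so about $H\log A$ updates suffice to compete with every policy. Moreover, a batch drawn from one policy observes almost everything that this same policy visits, with an error controlled by $\alpha$.

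### 3.2 Comparison with prior work

The flow formulation and the game against exponential weights come from CovGame (Al-Marjani et al., 2023). Its policy player is an optimistic regret minimiser. With side observations, the available bounds for such a player involve $M$ and $\widehat S$ (Dann et al., 2020). The reason for $M$ is that successive greedy policies can traverse an acyclic subgraph one vertex at a time. Our player avoids this by randomising. It competes only on the geometric mean of the rewards, which is enough because coverage rewards decrease over time.

The update in step 3 is reward-weighted regression (Dayan and Hinton, 1997; Peters and Schaal, 2007). Štrupl et al. (2022) proved its convergence with exact values and a fixed reward. Our telescoping step is the usual one for logarithmic loss and portfolios (Cover, 1991). What we add is a finite-time guarantee for changing rewards, optimistic estimates and graph feedback.

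## 4 Applications to PAC RL

### 4.1 Upper bound

We run DomGame with a constant target of order $H^3/\varepsilon^2$. The mixture of the policies it played then observes every pair at a known rate. We replay this mixture to run variance-reduced value iteration (Sidford et al., 2018), in a pessimistic form similar to that of Xie et al. (2021). To cover graphs with no useful dominating set, we interleave this procedure with a second one based on the same policy player. Both are specified in Appendix E.

**Theorem 4.** *For $\varepsilon\in(0,1]$, there is an $(\varepsilon,\delta)$-PAC algorithm with sample complexity*

$$\widetilde O\left(\min\left\{\inf_{q>0}\left(\frac{H^3\varphi_q(\mathbf 1)}{\varepsilon^2}+\frac{\alpha mH^2}{q}\right),\ \ \frac{\alpha H^2}{\varepsilon^2}+\frac{\alpha mH^3}{\varepsilon}\right\}\right).$$

*Its running time is polynomial in $|\mathcal X|$, $H$ and the number of episodes.*

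Taking $q=p_0$ and using (4) gives (3), for all dominating sets at once. Up to logarithms, (3) is never larger than (1).

### 4.2 Lower bound

**Theorem 5.** *Let $H\ge8$, $\alpha\ge4$, $1\le\gamma\le\alpha$, $0<p_0\le H/4$, $\varepsilon\le1/10$ and $\delta\le1/20$. Consider the instances with $\widehat S\le2$, $|\mathcal X|\le2\alpha H$, independence number at most $\alpha$, and a dominating set of size at most $\gamma$ and reachability at least $p_0$. If an algorithm is $(\varepsilon,\delta)$-PAC with sample complexity $T$ on all of them, then*

$$T=\Omega\left(\min\left\{\frac{\alpha H^2}{\varepsilon^2},\ \frac{\gamma H^3}{p_0\varepsilon^2}+\frac{\alpha H^2}{p_0}\right\}\right).$$

Call the dominating set *useful* when the second entry of this minimum is the smaller one. In that regime, Theorems 4 and 5 show that the minimax sample complexity is

$$\widetilde\Theta\left(\frac{\gamma H^3}{p_0\varepsilon^2}+\frac{\alpha H^2}{p_0}\right)$$

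whenever $2\le\widehat S=O(1)$. The same holds for every $\widehat S\ge2$ when $\varepsilon^2\le\gamma/\alpha$. For small $\varepsilon$, whether or not the set is useful, the rate is $\widetilde\Theta(\min\{\alpha H^2,\gamma H^3/p_0\}/\varepsilon^2)$.

## 5 Conclusion

Learning through a dominating set has two costs. Collecting the samples costs a dominating flow, at most $\gamma/p_0$, times $H^3/\varepsilon^2$. Learning to realise this flow has a cost governed by the independence number.

Two lower-order questions remain open. We do not know whether the factor $\min\{\widehat S,H\}$ in the learning cost is necessary. We also do not know whether the term $\alpha mH^3/\varepsilon$ can be removed when no dominating set is useful.

## Appendix A. Flows and Graphs

### A.1 Proof of Proposition 1

We follow the lower-bound argument of Al-Marjani et al. (2023). Let $\tau$ be the number of episodes, and assume $\mathbb E\tau<\infty$. The expected stage-wise visit counts satisfy the flow equations of the MDP. Hence the expected total visit counts equal $\mathbb E[\tau]\,d$ for some $d\in\Omega$.

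The expected number of observations of $x$ is then $\mathbb E[\tau]\sum_{y\to x}d(y)$, and it is at least $(1-\delta)c(x)$. Maximising over $x\in\mathcal X_c$ proves the claim. ∎

### A.2 A policy observes what it visits

The first lemma is a standard consequence of Turán-type bounds.

**Lemma 6.** *Let $\omega:\mathcal X\to[0,\infty)$ satisfy $\sum_{y\to x}\omega(y)\le u$ whenever $\omega(x)>0$. Then $\|\omega\|_1\le2\alpha u$.*

*Proof.* Consider the sum of $\omega(x)\omega(y)$ over ordered pairs $(x,y)$ that are equal or adjacent. The Motzkin–Straus theorem states that this sum is at least $\|\omega\|_1^2/\alpha$. It is also at most $2\sum_x\omega(x)\sum_{y\to x}\omega(y)\le2u\|\omega\|_1$. ∎

One episode can observe the same pair $H$ times, so working with expected counts would lose a factor $H$. We use median counts instead.

**Lemma 7.** *Fix a policy $\pi$, an integer $L\ge1$ and $\beta\ge1$. Let $\underline n(x)$ be the largest integer $n$ such that $L$ episodes of $\pi$ observe $x$ at least $n$ times with probability at least $1/2$. With $J:=\lceil\log_2(HL+1)\rceil$ and $1/0:=\infty$,*

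$$\mathbb E^\pi\Big[\min\Big\{1,\sum_h\frac{\beta}{\underline n(x_h)}\Big\}\Big]\le\frac{16\alpha\beta(J+1)}{L}.$$

*Proof.* Since $\min\{1,\beta z\}\le\beta\min\{1,z\}$, we may take $\beta=1$. Draw $L+1$ independent trajectories $(x_h^i)_h$. Let $n^{-i}(x)$ count the observations of $x$ made by the trajectories other than $i$. Define

$$Y_i:=\min\Big\{1,\sum_h\frac1{n^{-i}(x^i_h)}\Big\},\qquad I_{ij}:=\{h:n^{-i}(x_h^i)<2^j\}.$$

Grouping the steps by the least $j$ with $h\in I_{ij}$ gives

$$Y_i\le2\sum_{j=0}^J\min\{1,2^{-j}|I_{ij}|\}.$$

Fix $j$, and select $\min\{2^j,|I_{ij}|\}$ steps from each $I_{ij}$. Let $\omega(x)$ be the number of selected visits to $x$. If a visit to $x$ is selected in trajectory $i$, then

$$\sum_{y\to x}\omega(y)\le n^{-i}(x)+2^j\le2^{j+1}.$$

By Lemma 6, at most $4\alpha2^j$ steps are selected. Summing over $j$ gives $\sum_iY_i\le8\alpha(J+1)$. By symmetry, $\mathbb EY_1\le8\alpha(J+1)/L$.

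Now condition on the first trajectory $(x_h)_h$. Put $a_h:=\min\{1,1/\underline n(x_h)\}$, $a:=\sum_ha_h$, and

$$a':=\sum_ha_h\mathbf 1\{n^{-1}(x_h)\le\underline n(x_h)\}.$$

By maximality of $\underline n$, each indicator has conditional mean at least $1/2$. Since $a'\le a$, we have $Y_1\ge\min\{1,a'\}\ge(a'/a)\min\{1,a\}$. The conditional mean of $Y_1$ is therefore at least $\min\{1,a\}/2$. Taking expectations finishes the proof. ∎

## Appendix B. Concentration Results

**Lemma 8.** *Let $Y_i\in[0,B]$ be adapted random variables with conditional means $\mu_i$. With probability at least $1-2e^{-\iota}$, for all $n$,*

$$\sum_{i\le n}Y_i\le2\sum_{i\le n}\mu_i+B\iota,\qquad\sum_{i\le n}\mu_i\le2\sum_{i\le n}Y_i+2B\iota.$$

*Proof.* By convexity, the conditional means of $e^{Y_i/B}$ and $e^{-Y_i/B}$ are at most $e^{2\mu_i/B}$ and $e^{-\mu_i/(2B)}$. Apply Ville's inequality to the two resulting supermartingales. ∎

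**Lemma 9.** *Fix a pair $x$ and a batch of at most $N$ episodes, and let $n$ be the number of samples of $x$. Let $\mu$ and $\sigma^2$ be the true mean and variance of $f$. Except with probability $C|\mathcal X|HNe^{-\iota}$, we have $n=0$ or*

$$|\widehat\mu-\mu|\le\mathrm{rad}\le3\sigma\sqrt{\beta/n}+5H\beta/n.\tag{5}$$

*This holds (i) with $\beta=\iota$ for a function $f$ fixed before the batch, and (ii) with $\beta=\widehat S\iota$ for all $[0,H]$-valued functions of the next state simultaneously.*

*Proof.* Whether $x$ is observed at a step is decided before its sample is drawn. Its successive samples can thus be taken to be an i.i.d. sequence. We argue for fixed $n$ and take a union bound over $n\le HN$.

(i) Theorem 1 of Audibert et al. (2009) gives $|\widehat\mu-\mu|\le\widehat\sigma\sqrt{2\iota/n}+3H\iota/n$ with probability at least $1-3e^{-\iota}$. Lemma 8, applied to the squared deviations from $\mu$, gives $\widehat\sigma^2\le2\sigma^2+H^2\iota/n$. These two bounds imply (5).

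(ii) For each possible successor $s'$, Chernoff's bound gives

$$\big(\sqrt{\widehat p(s')}-\sqrt{p(s')}\big)^2\le\mathrm{kl}(\widehat p(s'),p(s'))\le\iota/n$$

with probability at least $1-2e^{-\iota}$. Hence $\|\sqrt{\widehat p}-\sqrt p\|_2\le\kappa:=\sqrt{\beta/n}$. For $z\in[0,H]$, the norms of $f-z$ in $L_2(\widehat p)$ and $L_2(p)$ then differ by at most $H\kappa$. By Cauchy–Schwarz, $|\widehat\mu-\mu|$ is at most $\kappa$ times the sum of these norms.

Taking $z=\widehat\mu$ gives $|\widehat\mu-\mu|\le2\kappa\widehat\sigma+H\kappa^2$. Taking $z=\mu$ gives $\widehat\sigma\le\sigma+H\kappa$. Again (5) follows. ∎

We also need a form of the usual total-variance bound.

**Lemma 10.** *Let $\pi$ be a Markov policy and $f_h:\mathcal X\to[0,H]$. Put $f_h(s):=\sum_a\pi_h(a|s)f_h(s,a)$ and $f_{H+1}:=0$. Then*

$$\mathbb E^\pi\sum_h\mathrm{Var}_{p(x_h)}(f_{h+1})\le2H\,\mathbb E^\pi\sum_h\big(f_h(x_h)-pf_{h+1}(x_h)\big)_+.$$

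*Proof.* Jensen's inequality gives $\mathbb Ef_h(s_h)^2\le\mathbb Ef_h(x_h)^2$. After shifting the index, the left side is at most $\mathbb E\sum_h[f_h(x_h)^2-(pf_{h+1}(x_h))^2]$. Now use $u^2-v^2\le2H(u-v)_+$ for $u,v\in[0,H]$. ∎

## Appendix C. Analysis of the Policy Player

We prove Theorem 3. The player uses $2\iota LRb\le N$ episodes.

### C.1 Good event

Let $\underline n^t$ be the median counts of Lemma 7 for $\pi^t$. A batch consists of $2\iota$ independent blocks of $L$ episodes. It therefore contains fewer than $\underline n^t(x)$ samples of $x$ with probability at most $4^{-\iota}$.

We work on the event that every batch of round $t$ has counts at least $\underline n^t$, and that (5) holds for every confidence bound computed. Lemma 9(ii) applies when $\widehat S\le H$. Otherwise Lemma 9(i) applies, because $F^t_{h+1}$ is fixed before the batch for stage $h$ is drawn. For $C_1$ large enough, this event has the stated probability.

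Since $F^t_{h+1}\le H-h$, on this event

$$F_h^t(x)\ge g^t(x)+pF^t_{h+1}(x)\qquad\text{for all }t,h,x.\tag{6}$$

### C.2 Comparison with the best policy

**Lemma 11.** *If (6) holds, then $V^\star(\bar g)\le\frac eR\sum_tF_1^t(s_1)$.*

*Proof.* Let $\bar F_h(s)$ and $\bar F_h(s,a)$ be the geometric means over $t$ of $F^t_h(s)$ and $F^t_h(s,a)$. The updates telescope:

$$1\ge\pi_h^{R+1}(a|s)=\pi_h^1(a|s)\left(\frac{\bar F_h(s,a)}{\bar F_h(s)}\right)^R.$$

Thus $\bar F_h(s)\ge A^{-1/R}\bar F_h(s,a)\ge e^{-1/H}\bar F_h(s,a)$ for every action $a$.

The geometric mean is homogeneous and, by Hölder's inequality, superadditive on nonnegative vectors. So (6) gives

$$\bar F_h(x)\ge\bar g(x)+p\bar F_{h+1}(x).$$

By backward induction, $\bar F_h(s)$ is at least $e^{-(H-h+1)/H}$ times the optimal value for $\bar g$ from $(h,s)$. Take $h=1$ and bound the geometric mean by the arithmetic mean. ∎

### C.3 The cost of optimism

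**Lemma 12.** *On the good event, $F_1^t(s_1)\le2V^{\pi^t}(g^t)+C\Lambda/N$ for every $t$.*

*Proof.* Drop the index $t$. Fix the data, and take expectations over a new trajectory of $\pi$. Define

$$e_h:=F_h(x_h)-pF_{h+1}(x_h),\qquad\sigma_h^2:=\mathrm{Var}_{p(x_h)}(F_{h+1}),\qquad k_h:=\beta/\underline n(x_h).$$

By (6), $e_h\ge0$. Telescoping gives $F_1(s_1)=\mathbb E\sum_he_h$, and Lemma 10 gives $\mathbb E\sum_h\sigma_h^2\le2HF_1(s_1)$.

Let $\tau$ be the first $h$ with $k_1+\dots+k_h\ge1$, or $H+1$ if there is none. Let $K:=\mathbb E\min\{1,\sum_hk_h\}$. Then

$$\mathbb E\sum_{h<\tau}k_h\le K,\qquad\mathbb P(\tau\le H)\le K.$$

For $h<\tau$, inequality (5) gives $e_h\le g(x_h)+6\sigma_h\sqrt{k_h}+10Hk_h$. On $\{\tau\le H\}$, the conditional mean of $\sum_{h\ge\tau}e_h$ given $x_1,\dots,x_\tau$ is $F_\tau(x_\tau)\le H$. By Cauchy–Schwarz,

$$F_1(s_1)\le V^\pi(g)+6\sqrt{2HF_1(s_1)K}+11HK\le V^\pi(g)+\tfrac12F_1(s_1)+47HK.$$

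Finally, Lemma 7 and $L\ge N/(4\iota Rb)$ give $K\le C\alpha\beta b\iota^2R/N$. Since $\beta b=m\iota$ and $R\le H\iota$, we get $HK\le C\Lambda/N$. ∎

Theorem 3 follows from Lemmas 11 and 12, since $2e<6$.

## Appendix D. Analysis of DomGame

We prove Theorem 2. Consider a stage with budget $N$, whose total weight is $Z$ at the start and $Z'$ at the end.

**The player earns little in total.** Let $w_i$ and $\lambda_i$ be the values of $w$ and $\lambda$ just before the $i$-th collection episode of the stage. Put $g_i:=\min\{1,\Lambda\lambda_i/Z\}$.

Suppose this episode observes $x\in\mathcal X_c$ exactly $j$ times. Then $j\le H\le c(x)$, so $w(x)$ decreases by at least $w_i(x)j/(2c(x))$. Summing over $x$ and $i$ gives $\sum_i\sum_h\lambda_i(x_h^i)\le2Z$. Hence $\sum_i\sum_hg_i(x_h^i)\le2\Lambda$, and Lemma 8 yields

$$\sum_iV^{\pi_i}(g_i)\le4\Lambda+2H\iota\le6\Lambda,$$

where $\pi_i$ is the policy of episode $i$.

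Weights only decrease, so $g^t\le g_i$ for every collection episode $i$ of round $t$. Therefore $\frac1R\sum_tV^{\pi^t}(g^t)\le6\Lambda/N$. For the same reason $\bar g\ge g^R$. Theorem 3 now gives

$$V^\star(g^R)\le C_2\Lambda/N.\tag{7}$$

There are at most $2|\mathcal X|$ stages for each $N$. By a union bound, (7) holds in all stages with probability at least $1-\delta$.

**The weight halves.** Fix $q>0$ with $\varphi_q(c)<\infty$, which forces $q\le H$. Suppose that

$$N>C_2\Lambda/q\qquad\text{and}\qquad N\ge2C_2\varphi_q(c).\tag{8}$$

A pair with $W(y)\ge q$ and $g^R(y)=1$ would give $V^\star(g^R)\ge q$, contradicting (7). So $g^R$ is not clipped at any pair of reachability at least $q$. Let $d$ attain $\varphi_q(c)$. Using the final weights,

$$V^\star(g^R)\ge\frac\Lambda Z\sum_{x\in\mathcal X_c}\frac{w(x)}{c(x)}\sum_{y\to x,\ W(y)\ge q}d(y)\ge\frac{\Lambda Z'}{Z\varphi_q(c)}.$$

Together with (7) and (8), this gives $Z'\le Z/2$.

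**Total sample complexity.** The total weight never exceeds $|\mathcal X|$. After the stages of a budget satisfying (8), it is at most $1/3<1/e$. Then $n(x)\ge c(x)$ for every $x$, and the algorithm stops.

Each stage uses at most $2N+R\le3N$ episodes. Since $\Lambda$ depends on $N$ only polylogarithmically, the first admissible budget satisfying (8) is $\widetilde O(\varphi_q(c)+\alpha mH^2/q)$. Summing over the doubling budgets proves the theorem. ∎

## Appendix E. Analysis of the PAC Algorithm

### E.1 Planning from a sampling mixture

Let $\pi^\star$ be a deterministic optimal policy, with values $V_h^\star$ and visit counts $d^\star$.

**Lemma 13.** *Let $\varepsilon\le1$. Suppose we are given a mixture $\rho$ and numbers $D>0$ and $\xi\in(0,H]$ such that*

$$\sum_{x:\,o^\rho(x)\ge\xi}\frac{d^\star(x)}{o^\rho(x)}\le D,\qquad\sum_{x:\,o^\rho(x)<\xi}d^\star(x)\le\frac{\varepsilon}{8H}.\tag{9}$$

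*Then $\widetilde O(DH^2/\varepsilon^2+H^2/\xi)$ episodes of $\rho$ suffice to find an $\varepsilon$-optimal policy with probability at least $1-\delta$.*

*Proof.* Let $N':=\lceil C\iota(DH/\varepsilon^2+H/\xi)\rceil$ with $C$ large. Here $\iota$ is large enough for the total number of episodes, and we use $\beta=\iota$.

*The procedure.* Start with zero values and an arbitrary deterministic policy $\pi$. Make $\lceil\log_2(2H/\varepsilon)\rceil$ passes. In each pass, let $U$ denote the previous values and draw a main batch of $HN'$ episodes. Set $V_{H+1}:=0$. For $h=H,\dots,1$, draw a fresh batch of $N'$ episodes and set

$$Q_h(x):=\mathrm{LCB}^{\rm main}_x[\text{reward}+U_{h+1}]+\mathrm{LCB}^{\rm fresh}_x[V_{h+1}-U_{h+1}],$$

$$V_h(s):=\max\Big\{U_h(s),\ \max_aQ_h(s,a)\Big\}.$$

If $V_h(s)>U_h(s)$, replace $\pi_h(s)$ by a maximising action.

*Good event.* Every function above is fixed before the batch that estimates it. We apply Lemma 9(i) to the estimates in order. By induction,

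$$V_h(s)\le(r+pV_{h+1})(s,\pi_h(s)).$$

For a new action this follows from the confidence bounds. For a retained action it follows from the previous pass and $U\le V$. Hence $0\le U\le V\le V^\pi\le V^\star$, which also keeps all estimated functions in $[0,H]$.

Call $x$ *covered* if $o^\rho(x)\ge\xi$. By Lemma 8, each covered pair has at least $N'o^\rho(x)/4$ samples in every fresh batch. It has at least $HN'o^\rho(x)/4$ samples in every main batch. All these events hold together with probability at least $1-\delta$.

*Contraction.* For the values $V$ after pass $k$, define

$$E_k:=\mathbb E^{\pi^\star}\sum_h\big(r(x_h)+pV_{h+1}(x_h)-V_h(s_h)\big)_+.$$

Then $E_0\le H$ and $V_1^\star(s_1)-V_1(s_1)\le E_k$. Assume inductively that $E_{k-1}\le H$.

By Lemma 10, the expected total variances of $V^\star$, $V^\star-U$ and $V^\star-V$ along $\pi^\star$ are at most $2H^2$, $2HE_{k-1}$ and $2HE_k$. The functions estimated from the main batch thus have total variance at most $3(H+2H^2+2HE_{k-1})\le15H^2$. Those estimated from the fresh batches have total variance at most $4H(E_k+E_{k-1})$.

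Put $\theta:=4\iota D/N'$. At a covered pair, the summand of $E_k$ is at most twice the sum of the two radii. At any other pair it is at most $H$. By (5), (9) and Cauchy–Schwarz,

$$\begin{aligned}E_k&\le\frac\varepsilon8+6\sqrt{15H\theta}+6\sqrt{4H\theta(E_k+E_{k-1})}+20H\theta\\&\le\frac\varepsilon8+24\sqrt{H\theta}+128H\theta+\frac{E_k+E_{k-1}}3.\end{aligned}$$

Our choice of $N'$ makes $24\sqrt{H\theta}+128H\theta\le\varepsilon/24$. Thus $E_k\le E_{k-1}/2+\varepsilon/4\le H$. After the last pass $E_k\le\varepsilon$, so $\pi$ is $\varepsilon$-optimal. Each pass uses $2HN'$ episodes. ∎

### E.2 Proof of Theorem 4

We alternate the episodes of two procedures and return the first answer. Throughout, $\delta$ is divided by a suitable constant.

**First procedure.** Let $\iota_0:=\log(2|\mathcal X|/\delta)$. Run DomGame with the constant target $c:=2\iota_0H^3/\varepsilon^2$. Suppose it stops after $T_c$ collection episodes, and let $\rho$ be the uniform mixture of their policies.

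Lemma 8 holds uniformly in time. With probability at least $1-\delta$, it gives

$$c\le n(x)\le2T_c\,o^\rho(x)+H\iota_0\qquad\text{for all }x.$$

Hence $o^\rho\ge\xi:=c/(4T_c)$ everywhere, and (9) holds with $D=H/\xi$. Lemma 13 then uses $\widetilde O(T_c)$ further episodes. Since $\varphi_q(c)=c\,\varphi_q(\mathbf 1)$, Theorem 2 gives the first entry of the minimum.

**Second procedure.** We use inverse-count rewards, as is done in reward-agnostic exploration (Li et al., 2024; Ridel and Cohen, 2026). Set

$$\ell:=\lceil C_3\alpha H^2\iota^2/\varepsilon\rceil,\qquad\xi:=H\iota/\ell,\qquad N:=mH\iota^2\ell,$$

where $\iota=\Theta(\log(|\mathcal X|H/(\varepsilon\delta)))$ is large enough for this $N$. Then $\Lambda/N=\alpha\iota\xi$.

Run the policy player with budget $N$. In round $t$, play $\pi^t$ for $\ell$ extra episodes, let $n^t$ be their observation counts, and set $g^t:=H\iota/(2H\iota+n^t)$. By Lemma 8, with high probability,

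$$\frac{\xi}{3(\xi+o^{\pi^t})}\le g^t\le\frac{2\xi}{\xi+o^{\pi^t}}\qquad\text{for all }t.$$

Apply Lemma 6 to the restriction of $d^{\pi^t}$ to $\{x:2^j\xi\le\xi+o^{\pi^t}(x)<2^{j+1}\xi\}$. This set contributes at most $4\alpha$ to $\sum_xd^{\pi^t}(x)/(\xi+o^{\pi^t}(x))$. There are $O(\iota)$ such sets, so $V^{\pi^t}(g^t)\le C\alpha\iota\xi$.

Let $\rho$ be the uniform mixture of $\pi^1,\dots,\pi^R$. The AM–GM inequality gives $\bar g\ge\xi/(3(\xi+o^\rho))$. Theorem 3 therefore yields

$$\sum_x\frac{d^\star(x)}{\xi+o^\rho(x)}\le C_4\alpha\iota,$$

with $C_4$ independent of $C_3$. Taking $C_3=16C_4$, condition (9) holds with $D=2C_4\alpha\iota$. Together with Lemma 13, this procedure uses $\widetilde O(\alpha H^2/\varepsilon^2+\alpha mH^3/\varepsilon)$ episodes.

Both procedures consist of count updates and backward passes, so they run in polynomial time. ∎

## Appendix F. Proof of the Lower Bound

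We stop the algorithm after $T$ episodes and count a missing answer as a failure. In all instances below, simultaneous samples are independent.

### F.1 The arms

We use the self-loop construction of Azar et al. (2013). An *arm* is a state with one action and reward $1$. It moves to a zero-reward sink with probability $\theta$ and otherwise stays in place. Each arm is entered by its own action at $s_1$, and all rewards outside the arms are zero.

Entering an arm has value $v(\theta)=\sum_{j=0}^{H-2}(1-\theta)^j$. For $\theta\le1/H$ and $H\ge8$,

$$-v'(\theta)\ge\frac{(H-1)(H-2)}{2e}\ge\frac{H^2}9.$$

Let $\Delta:=20\varepsilon/H\le1/4$. A reference arm $u_0$ has $\theta=(1-\Delta)/H$. Under $\mathbb P_0$, every other arm $u_i$ has $\theta=1/H$. Under $\mathbb P_i$, arm $u_i$ instead has $\theta=(1-2\Delta)/H$.

In each instance, the best first action beats all others by at least $\Delta H/9>2\varepsilon$. An $\varepsilon$-optimal policy must therefore choose it with probability above $1/2$.

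One sample of $u_i$ has divergence at most $16\Delta^2/H=6400\varepsilon^2/H^3$ between $\mathbb P_0$ and $\mathbb P_i$. Let $n_i$ count these samples in a possibly stopped history, and let $B$ be an event determined by that history. The chain rule and Pinsker's inequality give

$$\mathbb P_0(B)-\mathbb P_i(B)\ge3/20\quad\Longrightarrow\quad\mathbb E_0n_i\ge\frac{H^3}{C\varepsilon^2}.\tag{10}$$

Call the pairs at $s_1$, at $u_0$ and at the sink *public*. Their laws are the same throughout each family. Every pair has an edge to every public pair, so an independent set containing a public pair is a singleton.

### F.2 The cost of collecting samples

Take arms $u_1,\dots,u_\alpha$ and split them into $\gamma$ nonempty groups of size at most $2\alpha/\gamma$. For each group, add an absorbing state $z_j$ with one action, which observes the arms of that group. A separate action at $s_1$ leads to $z_j$ with probability $p_0/(H-1)$, and otherwise to the sink.

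The pairs at $z_1,\dots,z_\gamma$ form a dominating set of reachability $p_0$. The independence number is $\alpha$.

Let $B$ be the event that the output chooses $u_0$ with probability above $1/2$. Then (10) applies to every $i\ge1$. One episode yields at most $H+2p_0\alpha/\gamma$ samples of $u_1,\dots,u_\alpha$ in expectation. Summing (10) over $i$ gives $T(H+2p_0\alpha/\gamma)\ge\alpha H^3/(C\varepsilon^2)$. Hence

$$T=\Omega\left(\min\left\{\frac{\alpha H^2}{\varepsilon^2},\frac{\gamma H^3}{p_0\varepsilon^2}\right\}\right).\tag{11}$$

### F.3 The cost of finding the dominating set

Let $a:=\lfloor\alpha/2\rfloor\ge2$, $K:=\lfloor H/2\rfloor$ and $\eta:=p_0/(H-K-1)\le4p_0/H\le1$. Take arms $u_1,\dots,u_a$ and add a combination lock with $K$ levels:

- One action at $s_1$ enters the first level with probability $\eta$, and otherwise leads to the sink.
- Each level has $a$ actions. One of them, the *key*, advances to the next level. The others lead to the sink.
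- The last key leads to an absorbing state $z$, whose single action observes every pair.
- Each pair in the lock observes all pairs at earlier levels.

The pair at $z$ is a dominating set of reachability $p_0$. An independent set meets at most one level, so the independence number is at most $2a\le\alpha$.

Draw the keys independently and uniformly, and include them in $\mathbb P_0$ and $\mathbb P_i$. Until $z$ is reached, the agent learns about an unopened level only by trying its actions. We may therefore generate the keys as follows. Draw independent $G_1,\dots,G_K$, uniform on $\{0,\dots,a-1\}$, and declare the $(G_k+1)$-th distinct action tried at level $k$ to be its key.

Every wrong action ends an attempt, so reaching $z$ takes more than $\sum_kG_k$ entries into the lock. By symmetry, $\sum_kG_k\ge K(a-1)/2$ with probability at least $1/2$.

Suppose that $T\le K(a-1)/(8\eta)$. The expected number of entries is at most $\eta T$. By Markov's inequality, it reaches $K(a-1)/2$ with probability at most $1/4$. So $z$ is never reached with probability at least $1/4$.

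Stop the history on arrival at $z$. Let $B$ be the event that $z$ is not reached and the output chooses $u_0$ with probability above $1/2$. Then $\mathbb P_0(B)\ge1/5$ and $\mathbb P_i(B)\le1/20$. The stopped history has $\sum_in_i\le HT$, so (10) gives $T\ge aH^2/(C\varepsilon^2)$.

Since $K(a-1)/(8\eta)=\Omega(\alpha H^2/p_0)$, in either case

$$T=\Omega\left(\min\left\{\frac{\alpha H^2}{\varepsilon^2},\frac{\alpha H^2}{p_0}\right\}\right).\tag{12}$$

Both families have $\widehat S\le2$ and at most $2\alpha H$ pairs. Combining (11) and (12) proves Theorem 5. ∎

The lock also justifies the remark after Theorem 2. The target that asks for $H$ samples of the pair at $z$ has $\varphi_{p_0}(c)=H/p_0$. Meeting it with probability above $3/4$ takes $\Omega(\alpha H^2/p_0)$ episodes.
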